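# The Worst Case of Lemke's Method for Quadratic Programs

Claude

*Autonomous unpublished manuscript*

Lemke's 1962 method for a strictly convex quadratic program with $n$ constraints is finite because it minimizes at most once over each of the $2^n$ faces of an orthant. This paper shows that the bound is sharp to within a factor $O(n/\log n)$. For $n\ge7$, problems with rational data of polynomial size are constructed on which the method, run in exact arithmetic with its own largest-component rule, minimizes over at least $2^n\log_2 n/(64n)$ faces. The methods of Goldfarb–Idnani and Lawson–Hanson, choosing the most violated constraint, solve the same problems in fewer than $2n$ steps. The constraints can be taken nearly orthogonal, but they are very unequally scaled. A small case is traced.

## 1. Introduction

Consider the problem of minimizing

$$-a^Tx+\tfrac12x^TQ_0x\quad\text{subject to}\quad A^Tx\le d_0, \tag{1}$$

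where $Q_0$ is symmetric and positive definite and there are $n$ constraints. Lemke [8] passes to the multipliers and minimizes

$$f(y)=d^Ty+\tfrac12y^TQy\quad\text{subject to}\quad y\ge0, \tag{2}$$

where $Q=A^TQ_0^{-1}A$ and $d=d_0-A^TQ_0^{-1}a$. The gradient $z=d+Qy$ is the vector of slacks of (1). Every problem (2) with $Q$ positive definite arises in this way: take $A=I$, $a=0$, $Q_0=Q^{-1}$ and $d_0=d$.

The method starts at $y=0$ and descends along conjugate directions. From time to time it reaches the minimum of $f$ on its current face of the orthant, and we then say that it *visits* that face. No face is visited twice. We ask how far the resulting bound of $2^n$ visits can be improved.

There is reason to expect a much smaller bound. If every face has its minimum in its relative interior, no step is ever blocked, and the method ends in $n$ iterations. For related methods, the best lower bound we know is of order $2^{n/2}$. Disser and Mosis [3] recently obtained it for the methods of Wolfe and of Lawson and Hanson by simulating the simplex method. Nevertheless, the correct base for Lemke's method is 2.

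**Theorem.** *Let $s\ge2$, $n\ge s+3$ and $M\ge9$ be integers. Let $W$ be the number of subsets of $\{1,\dots,n-s-3\}$ that contain no $s$ consecutive integers. There is a problem (2) in $n$ variables, with $Q$ positive definite and rational data of size polynomial in $n$, $2^s$ and $\log M$, for which the following hold.*

*(a) Lemke's method, in exact arithmetic and with its largest-component rule, visits at least $(s+2)W$ faces. It meets no ties and takes no step of length zero.*

*(b) The methods of Goldfarb and Idnani [5] and of Lawson and Hanson [7], choosing the most negative slack, take $2n-s-2$ steps.*

*(c) Exactly $s+2$ constraints of (1) are tight at the solution.*

*(d) When $Q$ is rescaled to have unit diagonal, its eigenvalues lie within $4/\sqrt M$ of 1.*

**Corollary.** *(i) For $n\ge7$, the largest number of faces that Lemke's method visits on a problem with $n$ constraints lies between $2^n\log_2n/(64n)$ and $2^n$. The largest number of iterations lies between the same lower bound and $(n+1)2^{n+1}$.*

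*(ii) For every $c<2$ there are problems on which the method takes $\Omega(c^n)$ iterations, while the procedure of Theil and van de Panne [11] examines only polynomially many sets of constraints.*

*In both parts the lower bounds hold with the largest-component rule and with data of polynomial size.*

Section 2 gives the data. Section 3 follows the method on them and contains the proofs. A small case is traced in Section 4, and Section 5 compares the result with earlier work.

## 2. Initial Construction

Put $N=n-2$. The variables are indexed by the *digits* $1,\dots,N$ and by two further symbols $v,u$. The digits will act as a binary counter. The variables $y_v$ and $y_u$ will make the method overshoot at each carry, which resets the lower digits.

The data depend on a small $\varepsilon>0$. The symbols $O$, $o$, $\Theta$, $\sim$ refer to $\varepsilon\to0$ with $n,s,M$ fixed. A quantity $\Theta(x)$ lies between two positive constant multiples of $x$, and $c$ denotes various positive constants.

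Let $t_i=M^i$ and $\Lambda=\varepsilon^{100sN}$. Define

$$\begin{gathered}\lambda_i=\Lambda^3\varepsilon^{3i}\ \ (i\in\mathbb Z),\qquad \pi_j=\lambda_{j-1}\lambda_{j-2}\cdots\lambda_{j-s+1},\qquad \eta=\Lambda^{3s-5/2},\\ \delta_j=\varepsilon\eta^2/\pi_{j+1},\qquad \gamma_j=\varepsilon^{-2}\lambda_j\pi_j .\end{gathered} \tag{3}$$

Write $x\approx\Lambda^r$ if $\Lambda^{r+1/4}\le x\le\Lambda^{r-1/4}$ for small $\varepsilon$. For all indices that occur,

$$\lambda_j\approx\Lambda^3,\qquad\pi_j\approx\Lambda^{3s-3},\qquad\delta_j\approx\Lambda^{3s-2},\qquad\gamma_j\approx\Lambda^{3s}. \tag{4}$$

For each of these, and for any product of at most $s$ of the $\lambda_i$, the exponent of $\Lambda$ is in fact correct to within $1/25$. The orders may therefore be multiplied and divided in the short expressions below. We also need three exact relations:

$$\delta_{j-1}\pi_j=\varepsilon\eta^2,\qquad \delta_{j-1}\gamma_j=\lambda_j\eta^2/\varepsilon,\qquad \delta_{j-1}=\varepsilon^{3s-3}\delta_j . \tag{5}$$

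Let $\varphi_k(r)=r\delta_k$ for $0\le r\le s$, and $\varphi_k(r)=s\delta_k+\gamma_k$ for $s<r\le\infty$. With $i,k$ denoting digits, define the symmetric matrix $Q$ and the vector $d$ by

$$\begin{gathered}Q_{kk}=t_k(1+\lambda_k),\qquad Q_{ik}=t_i\bigl(1+\varphi_k(k-i)\bigr)\quad(i<k),\\ Q_{kv}=-1-\varphi_k(\infty),\qquad Q_{ku}=2\eta Q_{kv},\qquad Q_{vv}=Q_{uu}=1,\qquad Q_{uv}=\eta,\\ d_k=-t_k,\qquad d_v=1,\qquad d_u=2\eta .\end{gathered} \tag{6}$$

The problem of the Theorem is a diagonal rescaling of this one, given in Section 3.

At $\varepsilon=0$ the variable $y_u$ is uncoupled. If we regard $v$ as a digit 0 and reverse its sign, the rest of $Q$ is the positive definite matrix $(\min(t_i,t_k))$. So for small $\varepsilon$ the matrix $Q$ is positive definite, and its principal submatrices have bounded inverses. After scaling to unit diagonal, the limiting entries are $\pm M^{-|i-k|/2}$. The absolute off-diagonal row sums are then below $2/(\sqrt M-1)\le3/\sqrt M$, which gives (d).

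### Three identities

Put $g=1-\sum_{k=1}^N(1+\varphi_k(\infty))y_k$ and $h=y_v+2\eta y_u$. Then

$$z_v=g+y_v+\eta y_u,\qquad z_u=2\eta g+\eta y_v+y_u . \tag{7}$$

For a digit $l$ and $-\infty\le i<l$, put

$$D_{il}=\sum_{k\ge l}\bigl(\varphi_k(k-i)-\varphi_k(k-l)\bigr)y_k,\qquad \Gamma_l=D_{-\infty,l}-\lambda_ly_l . \tag{8}$$

The coefficients of $D_{il}$ are non-negative.

Suppose that $i<l$ are digits and that $y_k=0$ for $i<k<l$. Subtracting two rows of (6) gives

$$z_l/t_l-z_i/t_i=\lambda_ly_l-D_{il}-\sum_{k=1}^iC_ky_k+C_0h . \tag{9}$$

Here each $C_k$, $0\le k\le i$, tends to the positive limit $t_k(1/t_i-1/t_l)$.

Suppose instead that $y_k=0$ for all digits $k<l$, and that $z_l=0$. With $\chi_l=(1+\varphi_l(\infty))/t_l<1/4$, the same calculation gives

$$g=-\Gamma_l-\chi_lh . \tag{10}$$

If also $z_v=0$, then (7) turns this into

$$(1-\chi_l)y_v+(1-2\chi_l)\eta y_u=\Gamma_l . \tag{11}$$

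These identities hold for a direction $p$ as well, with $Qp$ in place of $z$ and the linear part of $g$ in place of $g$.

### Open and closed sets

We write $S+k$ for $S\cup\{k\}$ and $S-k$ for $S\setminus\{k\}$. Call a set $S$ of digits *open* if it contains no $s$ consecutive integers. Call it *closed* if it is not open but $S-\min S$ is. Adding a new least element to an open set gives an open or a closed set. For $k\in S$ put

$$\mu_k=\prod_{l\in S,\ l>k}\lambda_l .$$

Let $l\in S$, and suppose that $S\cap[l,N]$ is open. If the non-zero digits of $y$ lie in $S$, we claim that

$$D_{il}=o(\lambda_l\mu_l)\max_{k\in S,\ k\ge l}|y_k|/\mu_k\qquad(-\infty\le i<l). \tag{12}$$

To see this, compare the coefficient of $y_k$ with $\lambda_l\mu_l/\mu_k$, which is the product of the $\lambda_r$ over $r\in S\cap[l,k]$.

- If $k-l>s$, the coefficient is zero.
- If $k-l<s$, the coefficient is $O(\delta_k)$ and the product has at most $s-1$ factors, so (4) applies.
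- If $k-l=s$, the coefficient is $\gamma_k$, and $S$ omits some $r$ with $l<r<k$. The product is at least $\lambda_k\pi_k\lambda_l/\lambda_r\ge\gamma_k/\varepsilon$.

For a closed set $S$ we shall always write

$$m=\min S,\qquad j=m+s,\qquad K=\{m,\dots,j-1\},\qquad H=S\setminus K,\qquad\sigma=\prod_{k\in H}\lambda_k .$$

Then $K\subseteq S$, $j\notin S$, and $H$ is open. Also $\mu_{j-1}=\sigma$, $\mu_m=\pi_j\sigma$, and $\sigma=o(\mu_k)$ for $k\in H$. We abbreviate $\Gamma_m$ to $\Gamma$. By (8),

$$\Gamma=(\delta_{j-1}+\gamma_{j-1})y_{j-1}+\gamma_jy_j+\sum_{k=m}^{j-2}O(\delta_k)\,y_k-\lambda_my_m , \tag{13}$$

where the term in $y_j$ is absent if $j=N+1$.

## 3. The Course of the Algorithm

### Preliminaries

We recall the method of [8] in terms of the rows of its inverse basis matrix. It keeps a point $y\ge0$, a set $R$ of *restricted* indices on which $y$ vanishes, and $n$ independent directions. Each $k\in R$ has a *restricted direction*, whose component $k$ is 1 and whose other components in $R$ are 0. The remaining directions are *free*, and vanish on $R$. Initially $y=0$ and every index is restricted.

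The *slope* of a direction $b$ is $z^Tb$. If some free direction has non-zero slope (Case I), all such directions are *eligible*. Otherwise the face defined by $R$ is being visited, and the restricted directions of negative slope are eligible (Case II). If there are none, $y$ is optimal. The *largest-component rule* selects the eligible direction $b$ whose slope is largest in absolute value. In Case II, the index of $b$ leaves $R$.

The method then minimizes $f$ on the feasible part of the line through $y$ along $b$. If the step is unblocked (Case Ia or IIa), $b$ is free afterwards. If it is blocked by $y_k\ge0$ (Case Ib or IIb), $k$ joins $R$ and $b$ becomes its restricted direction. With $b'$ ranging over the other directions, the updates are

$$\begin{aligned}&\text{unblocked:}&&b'\to b'-\frac{b^TQb'}{b^TQb}\,b,&&b\to \frac{b}{b^TQb};\\ &\text{blocked by }k\text{:}&&b'\to b'-\frac{b'_k}{b_k}\,b,&&b\to \frac{b}{b_k}.\end{aligned} \tag{14}$$

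We now fix the scaling. Let $\beta$ be large, chosen after $\varepsilon$, and let $\Sigma=\operatorname{diag}(\beta^{\rho_k})$, where

$$\rho_v=s+1,\qquad\rho_k=k\ \ (1\le k\le s),\qquad\rho_u=-s-2,\qquad\rho_k=-k-2\ \ (s<k\le N). \tag{15}$$

The problem of the Theorem has data $\Sigma Q\Sigma$ and $\Sigma d$. We continue to use the coordinates of (6). In them, the only change to the method is that the restricted direction of $k$ has component $k$ equal to $\beta^{\rho_k}$.

For a given sequence of selections, the points do not depend on $\beta$, and each direction is a power of $\beta$ times a vector independent of $\beta$. Call the exponent its *degree*. By (14), an unblocked step reverses the sign of the degree of the selected direction, and no step alters the degrees of the others. For large $\beta$, the rule selects the eligible direction of highest degree whenever that direction is unique.

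Say that $p$ is *conjugate to* a set $F$ of indices if $Qp$ vanishes on $F$. Let $y(F)$ minimize $f$ among all vectors supported on $F$, without sign constraints. For $k\notin F$, let $p(k|F)$ be the vector supported on $F+k$, conjugate to $F$, with component $k$ equal to 1. All these vectors are bounded as $\varepsilon\to0$.

Order the indices as $N,N-1,\dots,1,v,u$. We say that the method is in the *standard state* $F$ if:

1. $R$ is the complement of $F$, and $y=y(F)$;
2. the restricted directions are $\beta^{\rho_k}p(k|F)$, $k\in R$;
3. the free directions are $\nu_k\,p(k|F^k)$, $k\in F$, where $\nu_k\ne0$ and $F^k$ consists of the members of $F$ that precede $k$;
4. the free directions of digits have degrees in $[-s,s+1]$, and those of $v$ and $u$, if present, have degrees $-s-1$ and $s+2$.

The method starts in the standard state $\emptyset$. Suppose that in a standard state $F$ it selects an index $k\in\{1,\dots,s,v,u\}$ that follows all members of $F$, and that $y(F+k)$ is positive on $F+k$. Then the step is unblocked, and by (14) it leads to the standard state $F+k$. We call this *appending* $k$.

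### Proof of the Bounds

The argument rests on two facts, which are proved afterwards. Both hold for small $\varepsilon$.

**Lemma 1.** *Let $F=S$ with $S$ open, or let $F$ be one of $S$, $S+v$, $S+v+u$ with $S$ closed. Then $y(F)$ is positive on $F$, and $y_k(F)=\Theta(\mu_k)$ for $k\in S$. The gradient at $y(F)$ has the following signs.*

*(i) If $S$ is open, then $z_v>0$ and $z_u>0$, and $z_i<0$ for every digit $i$ below all members of $S$.*

*(ii) If $S$ is closed, then $z_i>0$ for every digit $i<m$. Moreover $z_v<0$ when $F=S$, and $z_u<0$ when $F=S+v$.*

**Lemma 2.** *Let $S$ be closed, with $j\le N$. For large $\beta$, the method passes from the standard state $S+v+u$ to the standard state $H+j$ in at most $s+4$ iterations, with no ties and no zero steps. The new factor $\nu_j$ equals $\nu_{j-1}$ or $1/\nu_v$, times a quantity determined by $S$ and the data (6).*

We call the passage in Lemma 2 a *round*.

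*The count.* Suppose that the method is in a standard state $X\subseteq\{s+1,\dots,N\}$, open or closed. By Lemma 1(i) and (15), it appends $s,s-1,\dots$ for as long as its set is open. It therefore reaches a closed set $S$, at the latest on appending 1. Since $j-1\ge s$, every digit $k\le s$ outside $S$ is below $m$. By Lemma 1(ii) and (15), the method next appends $v$ and then $u$. If $j=N+1$, every restricted slope is now positive and the method stops. Otherwise a round leads to the standard state $X'=H+j$, which is again an open or closed subset of $\{s+1,\dots,N\}$.

Order these subsets by $\sum_{k\in X}2^k$. We have $X=H\cup(K\cap(s,N])$, so $X'$ comes after $X$. A subset strictly between them would consist of $H$, all of $K$, and some further digits in $(s,m)$. It would therefore not be open. For the same reason no open subset comes after $X$ when $j=N+1$. Hence *every open subset of $\{s+1,\dots,N\}$ occurs as a standard state.*

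There are $W$ open subsets $X$ of $\{s+2,\dots,N\}$. From each of them the method appends all of $s,\dots,1,v,u$. The resulting faces are all different, which proves (a). The final state is $\{N-s+1,\dots,N\}+v+u$, and all other slacks are positive there, which proves (c).

*The other two methods.* In terms of (2), the methods of [5] and [7] work as follows. At a face minimum they free the index with the most negative gradient component, and move straight towards $y(F)$ for the enlarged set $F$. If blocked, they delete the blocking index and move straight towards the new $y(F)$. Their first step from a face minimum is thus the step that Lemke's method takes from the corresponding standard state.

They therefore append $s,\dots,1,v,u$. From $K+v+u$, with $K=\{m,\dots,j-1\}$, they free $j$ and are blocked by $m$, as Step 1 below shows. The set $K-m+j$ is closed, so by Lemma 1 the next step reaches $y(K-m+j+v+u)$ unblocked. The total is $s+2+2(N-s)=2n-s-2$ steps, which proves (b).

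*The size of the data.* Regard all quantities along the run as rational functions of $\varepsilon$, with each vector written over a common denominator. Measure size by degree and by the bit length of the integer coefficients. By Cramer's rule, $y(F)$ and $p(k|F)$ have size polynomial in $n$ and $\log M$. Leaving aside the factors $\nu_k$ and the powers of $\beta$, a round starts from these vectors, and each of its iterations multiplies sizes by at most an absolute constant. By Lemma 2, each $\nu_k$ is a power of $\beta$ times a product of at most $n$ quantities so obtained. All sizes are therefore bounded by some $B$ polynomial in $n$, $2^s$ and $\log M$.

Positive definiteness, the eligibility of the directions selected, the ineligibility of restricted directions of higher degree, and the outcomes of the line searches are strict sign conditions on such functions. They hold for all small $\varepsilon$. A non-zero integer polynomial with coefficients at most $2^B$ in absolute value has no root in $(0,2^{-B-1})$. So they hold for $\varepsilon=2^{-B-2}$, and we may take $B$ large enough for (d) as well. At this $\varepsilon$, each non-zero slope is a power of $\beta$ times a rational number of polynomial size. Hence an integer $\beta$ of polynomial length suffices. The Theorem follows.

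*Proof of the Corollary.* A union bound gives $W\ge2^{n-s-3}(1-n2^{-s})$. With $s=\lceil\log_2n\rceil+1$ this is at least $2^n/(64n)$, which gives the lower bound in (i).

For the upper bounds we use two facts from the proofs of Lemmas 1 and 2 of [8]: at most $n$ iterations of Case Ia occur consecutively, and a Case IIb step of length zero is followed by Case I. If a set $R$ were visited twice, $f$ would be constant in between, so all intervening steps would be blocked and of length zero. Such steps never reduce $|R|$, and the second of them would be of Case Ib, which increases $|R|$. This is impossible, so there are at most $2^n$ visits. Only Case IIa reduces $|R|$, so Case Ib occurs no more often than Case IIa. There are thus at most $2^{n+1}$ iterations not of Case Ia, and at most $(n+1)2^{n+1}$ in all.

For (ii), fix $s$ with $2^{1-1/s}\ge c$. Counting the subsets that avoid the multiples of $s$ gives $W\ge2^{(1-1/s)(n-s-3)}$. The procedure of [11] examines sets of constraints in order of increasing size until it finds the optimal set. By (c), it examines $O(n^{s+2})$ different sets. ∎

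### Proof of Lemma 1

For $S=\emptyset$ we have $z=d$, and the claims are clear. Otherwise put $\xi_k=y_k/\mu_k$ for $k\in S$.

If $F=S$, then $h=0$. If $F=S+v$, then $y_v=h$. If $F=S+v+u$, then (7) gives

$$y_v=(1-2\eta^2)h,\qquad y_u=\eta h . \tag{16}$$

In the last two cases, (11) gives $h\sim\Gamma/(1-1/t_m)$. By (13) and (4), it follows that $h=o(\mu_m)\|\xi\|$.

Take the equation $z_{\max S}=0$, together with (9) divided by $\mu_i=\lambda_l\mu_l$ for each pair $i<l$ of successive members of $S$. By (12), this linear system for $\xi$ tends to the system

$$\xi_{\max S}=1,\qquad(1-t_i/t_l)\,\xi_i=\xi_l .$$

The limit is non-singular and has a positive solution. Hence $y_k=\Theta(\mu_k)$.

Let $S$ be open, and put $l=\min S$. By (9), (10) and (12), both $g$ and $-z_i/t_i$, for $i<l$, are asymptotic to $\lambda_ly_l$. Since $z_v=g$ and $z_u=2\eta g$, this proves (i).

Let $S$ be closed. By (8), (13) and (4), both $\Gamma$ and $D_{im}$, for $i<m$, are asymptotic to $\delta_{j-1}y_{j-1}$, while $\lambda_my_m=o(\Gamma)$. If $F=S$, then $z_v=g=-\Gamma<0$. In the other two cases $h>0$, so $y(F)$ is positive on $F$. For $F=S+v$ we get $z_u=-\eta h<0$. Finally, in all three cases (9) gives

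$$\frac{z_i}{t_i}=D_{im}-\lambda_my_m-C_0h\ \ge\ \Bigl(1-\frac{1/t_i-1/t_m}{1-1/t_m}-o(1)\Bigr)\Gamma>0$$

for every digit $i<m$. This proves (ii). ∎

### Proof of Lemma 2

In outline, freeing $j$ drives all the digits of $K$ nearly to zero, and $m$ reaches zero first. The next step makes $y_u$ too large. The steps after that recover this loss along lines on which $y_j$ increases, and they continue until all of $K$ has been removed. Finally $u$ is removed and $y_j$ is corrected.

*The directions.* Put $p^1=p(j|S+v+u)$ and $p^u=p(u|S+v)$. We first show that

$$\begin{gathered}p^1_k=-\Theta(\mu_k/\sigma)\ \ (k\in K),\qquad p^1_v=-\Theta(\delta_{j-1}),\qquad p^1_u=-\Theta(\eta\delta_{j-1}),\\ p^u_m=\Theta(\eta),\qquad p^u_v=-\Theta(\eta),\qquad p^u_k=O(\eta)\ \ (k\in S).\end{gathered} \tag{17}$$

Let $F$ contain $j-1$ but not $j$, and let $l$ be its first digit above $j$. At $\varepsilon=0$, the vector $p(j|F)$ has components $-\theta$ and $\theta-1$ at $j-1$ and $l$, where $\theta=(t_l-t_j)/(t_l-t_{j-1})$, and vanishes on the rest of $F$. This is because $\min(t_k,t)$ is affine in $t$ on $[t_{j-1},t_l]$ for each digit $k\in F$. If there is no such $l$, take $\theta=1$. In either case

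$$p(j|F)_{j-1}=-\Theta(1). \tag{18}$$

For $p^1$, every $D_{il}$ is $o(\pi_j)$ by (4), and $h=O(|\Gamma|)=o(\pi_j+|p^1_m|)$ by (11) and (16). Put $\xi_k=\sigma p^1_k/\mu_k$ for $k\in K$. Then (9) gives $(1-1/M)\xi_k=\xi_{k+1}+o(1+\|\xi\|)$ for $m\le k\le j-2$. With (18), this gives the digit components of $p^1$ in (17). Now (13) gives $\Gamma=-\Theta(\delta_{j-1})$, and (11) and (16) give $p^1_v$ and $p^1_u$.

For $p^u$, conjugacy to $S$ makes all digit components $O(|h|)$. So $\Gamma=o(|h|)$, and (9) for the pair $m,m+1$ gives $p^u_m=\Theta(1)\,h$. By (11), $h\sim\eta t_m/(t_m-1)$. Hence $p^u_v=h-2\eta=-\Theta(\eta)$, and (17) is proved.

*Estimates at feasible points.* Steps 1–3 use directions with component $j$ equal to 1 and with bounded digit components. We measure length by the increase of $y_j$. Each feasible segment considered will have length $O(\sigma)$. Consequently $y_k=\Theta(\mu_k)$ throughout for $k\in H$, so that no member of $H$ can block. Likewise $y_{j-1}=O(\sigma)$ and $g=O(\sigma)$ throughout.

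Consider a point $y\ge0$ with $y_j=\Theta(\sigma)$ and $h=O(\delta_{j-1}\sigma)$. By (5) and (4), $h$ is both $o(\delta_j\sigma)$ and $o(\lambda_j\sigma)$. For $m<k<j$ we have $D_{k-1,k}\ge\delta_jy_j$. Thus (9) yields

$$\lambda_ky_k\ge c\,\delta_j\sigma\qquad\text{if }m<k<j\text{ and }z_{k-1}=z_k=0, \tag{19}$$

$$z_j\le-c\,y_{j-1}+O(\lambda_j\sigma)\qquad\text{if }z_{j-1}=0. \tag{20}$$

Let $P$ be the set of $y\ge0$, supported on $S+j+v+u$, whose gradient vanishes on $S+v$. On $P$, (11) gives $h=\Theta(\Gamma)$. Also (9) gives $y_k=O(\lambda_{k+1}y_{k+1}+h)$ for $m\le k\le j-2$. Iterating this bound and substituting in (13), we obtain

$$y_k=O(\mu_ky_{j-1}/\sigma+h)\ \ (k\in K),\qquad h=\Theta(\delta_{j-1}y_{j-1}+\gamma_jy_j). \tag{21}$$

Suppose that $y\in P$ has $y_j=\Theta(\sigma)$ and $y_{j-1}=O(\sigma)$. Then $h=O(\delta_{j-1}\sigma)$, so (19) and (20) apply. By (19) for $k=m+1$ and (21), we have $y_{j-1}\ge c\,\sigma\delta_j/\pi_j$, where $\delta_j/\pi_j\approx\Lambda$. At every such point, therefore,

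$$y_k>0\ \ (m<k<j),\qquad h=\Theta(\delta_{j-1}y_{j-1}),\qquad z_j\le-c\,y_{j-1}. \tag{22}$$

*Step 1: $j$ is freed and $m$ blocks.* At $y(S+v+u)$, identity (9) for the pair $j-1,j$ shows that $z_j<0$. The digits below $m$ are not eligible, and $j$ has the highest degree among the other restricted digits. So the method moves along $p^1$.

By Lemma 1, (16), (17) and (21), the feasible segment has length $\Theta(\sigma)$. It lies in $P$, and (16) holds along it. At its end, (22) and (16) show that only $y_m$ can have vanished, and that the slope $z_j$ is still negative. The step is blocked by $m$.

*Step 2: $v$ blocks.* Only the free directions of $m$, $v$ and $u$ can have been changed by (14). The others vanish at $m$ and still have slope zero. The direction of $u$ has the highest degree. It is now a multiple of $p^2=p^1+\tau p^u$, where $\tau$ is determined by $p^2_m=0$. By (17),

$$\tau=\Theta(\pi_j/\eta),\qquad p^2_v=-\Theta(\pi_j),\qquad p^2_u=\Theta(\pi_j/\eta),$$

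and the digit components of $p^2$ are bounded.

Since $y_v=O(\delta_{j-1}\sigma)$, the feasible segment along $p^2$ has length $o(\sigma)$. It lies in $P$, so (22) holds on it, and only $v$ can end it. From $z_v=0$ and (7) we get $z_u\le y_u\le h/\eta$. By (22) and (5), the slope on the whole segment is

$$z_j+z_up^2_u\le-c\,y_{j-1}+O(\delta_{j-1}\pi_j/\eta^2)\,y_{j-1}=\bigl(-c+O(\varepsilon)\bigr)y_{j-1}<0 .$$

So this direction is selected, and the step is blocked by $v$. Call the point reached $\bar y$.

*Step 3: $m+1,\dots,j-1$ block in turn.* Let $q=p^1-\tau'p^u$, where $\tau'$ is determined by $q_v=0$, and put $\alpha=-q_u$. By (17), $\tau'$ and $\alpha$ are $\Theta(\delta_{j-1}/\eta)$, which is $o(1)$. Also $q_k=-\Theta(\mu_k/\sigma)$ for $k\in K$. For $i\in K$ put

$$S_i=S\cap(i,N],\qquad r^i=p(j|S_i)-\alpha\,p(u|S_i).$$

We show that the following holds successively for $i=m,\dots,j-1$.

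> The unrestricted indices are $S_i+j+u$. The point is positive on them, and $z$ vanishes on $S_i$. The free directions of $S_i$ are unchanged since the start of the round. There are two others, both conjugate to $S_i$: the descendant of the direction of $v$, and the descendant of the direction of $i$. The latter is a multiple of $r^i$.

Take $i=m$. The descendant of the direction of $m$ is a combination of $p(m|S_m)$, $p^1$ and $p^u$ that vanishes at $v$ and $m$. Since it vanishes at $v$, it is a combination of $p(m|S_m)$ and $q$. It is therefore conjugate to $S_m$, supported on $S_m+j+u$, and its component $u$ is $-\alpha$ times its component $j$. So it is a multiple of $r^m$. The other assertions follow from Steps 1 and 2.

Suppose that the statement holds for some $i\le j-2$. We show that the slope of $r^i$ is negative on its whole feasible segment, and that only $i+1$ ends the segment. This suffices. Indeed, $r^i$ is then selected, since its direction has higher degree than that of $v$. The update (14) subtracts a multiple of $r^i$ from the direction of $i+1$, turning it into a multiple of $r^{i+1}$. It leaves the directions of the higher digits alone.

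By (18), $r^i_{j-1}=-\Theta(1)$, so the segment has length $O(\sigma)$. Since $y_u$ decreases, $h=2\eta y_u$ remains $O(\delta_{j-1}\sigma)$. By (19), no digit above $i+1$ can vanish on the segment.

To bound $y_u$, let $y$ be a point of the segment. Let $\tilde y$ be the point, not necessarily feasible, on the ray from $\bar y$ along $q$ with $\tilde y_j=y_j$. Then $\tilde y_u=y_u$ and $\tilde y_v=0$, and the gradient at $\tilde y$ vanishes on $S+v$. By (21) and the estimate for $q$, we have $\tilde y_k=O(\mu_k)$ for $k\in K$, and $\tilde y_m\le0$.

The difference $y-\tilde y$ is supported on $S$ and conjugate to $S_i$. Its components at $m,\dots,i$ are $O(\lambda_{j-1}\sigma)$, and hence so are all its components. Now apply (11) and (13) at $\tilde y$. Since $\delta_k\lambda_{j-1}=o(\gamma_j)$ by (4), we obtain

$$(1-2\chi_m)\,\eta y_u=(\delta_{j-1}+\gamma_{j-1})\,y_{j-1}+(1+o(1))\,\gamma_jy_j+\lambda_m|\tilde y_m| . \tag{23}$$

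In particular $y_u\ge c\,\gamma_j\sigma/\eta$, so only $i+1$ can end the segment.

By (7), $z_u=y_u+2\eta g$, and $\alpha\eta g=O(\delta_{j-1}\sigma)$. The slope of $r^i$ is therefore

$$z_j-\alpha z_u=z_j-\alpha y_u+o(\lambda_j\sigma). \tag{24}$$

Here $z_j\le O(\lambda_j\sigma)$ by (20), whereas (5) gives

$$\alpha y_u\ge c\,\delta_{j-1}\gamma_j\sigma/\eta^2=c\,\lambda_j\sigma/\varepsilon .$$

So the slope is negative, and the induction is complete.

*Step 4: $u$ blocks and $y_j$ is corrected.* The unrestricted indices are now $H+j+u$. The estimates just made hold at the present point, so $r^{j-1}$ has negative slope and is selected. Its feasible segment ends where $y_u=0$, and has length $\ell=y_u/\alpha$. By (23), with $y_{j-1}=0$ and $\tilde y_m=O(\pi_j\sigma)$, we have $\ell/\sigma\approx\Lambda^2$.

At the start of the segment $z_{j-1}=0$, so (9) gives

$$z_j/t_j=\lambda_jy_j-D_{j-1,j}+o(\lambda_j\sigma).$$

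Along the segment $z_j$ increases at the rate $(Qr^{j-1})_j=\Theta(1)$. At its end the slope is $z_j+o(\lambda_j\sigma)$, by (24). There are two cases.

*Suppose that $H+j$ is closed.* Then $j+1,\dots,j+s-1$ lie in $H$, and

$$D_{j-1,j}\ge\delta_{j+s-1}\,y_{j+s-1}\ge c\,\sigma\,\delta_{j+s-1}/\pi_{j+s},\qquad\text{where }\ \delta_{j+s-1}/\pi_{j+s}\approx\Lambda .$$

This outweighs both $\ell$ and $\lambda_j\sigma$. So $z_j$ and the slope are still negative at the end of the segment, and $u$ blocks. The descendant of the direction of $v$ becomes a multiple of $p(j|H)$, and it is the only eligible direction. By Lemma 1, it leads unblocked to $y(H+j)$. Its degree becomes $s+1$, and $\nu_j$ is proportional to $1/\nu_v$.

*Suppose that $H+j$ is open.* Then $D_{j-1,j}=o(\lambda_j\sigma)$ by (12), so the slope at the end of the segment is $\Theta(\ell)>0$. The step stops unblocked at a point $y'$ with $y'_u>0$ and $z_j=\alpha z_u$. The descendant of the direction of $v$ is made conjugate to $r^{j-1}$. Its line therefore passes through $\hat y=y(H+j+u)$.

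At $y(H+j)$ we have $z_u=2\eta g=\Theta(\eta\lambda_j\sigma)$, by the proof of Lemma 1. Hence

$$\hat y=y(H+j)-\Theta(\eta\lambda_j\sigma)\,p(u|H+j),$$

which is negative at $u$ and positive on $H+j$. So the descendant of the direction of $v$ is eligible, no other direction is, and its step is blocked by $u$ alone.

At the blocking point, the gradient on $H+j+u$ is a positive multiple of that at $y'$. The latter is non-zero, vanishes on $H$, and satisfies $z_j=\alpha z_u$. Thus $z_j\ne0$. The descendant of the direction of $j-1$ is now a multiple of $p(j|H)$, and it leads unblocked to $y(H+j)$. It has been used in two unblocked steps, so it has its original degree, and $\nu_j$ is proportional to $\nu_{j-1}$.

In both cases the free directions of $H$ have never changed. Every direction selected in the round was conjugate to $H$, so all restricted directions are conjugate to $H$. The last step makes them conjugate to $H+j$. The method is therefore in the standard state $H+j$. The round has taken $s+3$ iterations in the closed case and $s+4$ in the open case. Every step had positive length, and every selection and every blocking index was unique. ∎

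## 4. An Example

Take $s=2$ and $n=7$, so that the digits are $1,\dots,5$, and write sets as strings. Each line below lists the standard states between two rounds. The round at the end of a line leads to the first state of the next line.

| Standard states | Digit freed in the round | Indices that block, in order |
|---|---|---|
| $\emptyset,\ 2,\ 21,\ 21v,\ 21vu$ | 3 | $1,v,2,u$ |
| $3,\ 32,\ 32v,\ 32vu$ | 4 | $2,v,3,u$ |
| $4,\ 42,\ 421,\ 421v,\ 421vu$ | 3 | $1,v,2,u$ |
| $43,\ 43v,\ 43vu$ | 5 | $3,v,4,u$ |
| $5,\ 52,\ 521,\ 521v,\ 521vu$ | 3 | $1,v,2,u$ |
| $53,\ 532,\ 532v,\ 532vu$ | 4 | $2,v,3,u$ |
| $54,\ 54v,\ 54vu$ (optimal) | | |

There are 22 appending steps, four rounds of six iterations and two rounds of five, for a total of 56 iterations. The methods of [5] and [7] follow the first line and then pass through $32vu$, $43vu$ and $54vu$, in ten steps altogether.

The second round shows where the two paths separate for good. Once digit 2 has blocked, the minimum on the face $43vu$ is feasible, and one straight step would reach it. Lemke's method instead falls back to the face $4$, and must count through the lower digits again.

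## 5. Discussion

Exponential examples for descent through face minima begin, to our knowledge, with De Loera, Haddock and Rademacher [2], who treated Wolfe's method with the minimum-norm insertion rule. The closest earlier result is that of Disser and Mosis [3], who obtain $2^k+k+1$ insertions for the Lawson–Hanson method with $2k+2$ variables. Their construction reproduces a simplex path pivot for pivot. No such construction can give the present bound. By McMullen's upper bound theorem [9], a polytope with at most $n$ facets has $O(1.619^n)$ vertices, whatever its dimension.

Murty [10] and Fathi [4] obtained about $2^n$ pivots for complementary pivoting methods, including Lemke's later and better known algorithm. Those methods do not proceed from one feasible face minimum to another, so their examples do not answer our question.

Lemke suggested, with reservations, that his method might be more efficient than that of Theil and van de Panne, whose lists of sets can grow combinatorially. Part (ii) of the Corollary shows that the comparison can go the other way by an exponential factor. Part (b) of the Theorem locates the cause. The methods of [5] and [7] choose the entering constraint exactly as Lemke's does. They differ in taking the direct step after a block, where Lemke's method, like Beale's [1], reuses its old directions.

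Two ingredients of the construction are familiar. The matrix $(\min(t_i,t_k))$ is the covariance of Brownian motion, and (9) and (18) express its Markov property. Rescaling the variables to dictate the choices of a largest-coefficient rule goes back to Klee and Minty [6]. What permits the base 2 is that the same two auxiliary variables perform every reset, so that almost every other variable carries a binary digit.

The lower bound depends on exact arithmetic and on the scaling (15), and nothing is claimed for a rule that normalizes the slopes. The scaling, however, only decides among eligible directions. Since [8] permits any eligible choice, the same path is a legitimate run on the problem with unit diagonal, whose condition number is as close to 1 as we please. We have not closed the remaining factor of order $n/\log n$ in the number of faces, and we do not know whether the methods of [5] and [7] can also visit $2^{n-o(n)}$ faces.
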